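# The Square-Root Cost of Curvature in Decentralized Online Optimization on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized online optimization of $\mu$-strongly geodesically convex, $L$-Lipschitz losses on Hadamard manifolds with sectional curvature at least $-\kappa$. Let $\gamma$ be the spectral gap of the network and put $\zeta=1+2\sqrt\kappa\,L/\mu$. For $\zeta\le1/\gamma$ and every horizon $T$, we prove that the minimax agent-averaged regret, in the worst case over manifolds and networks of any finite dimension and size, is

$$
\Theta\!\left(\frac{L^2}{\mu}\min\left\{T,\ \frac{\sqrt\zeta+\log(1+T\sqrt\gamma)}{\sqrt\gamma}\right\}\right).
$$

The term $\sqrt{\zeta/\gamma}$ comes from an explicit Fréchet mean problem. It applies to randomized algorithms that see their entire local losses and send unrestricted messages. The matching algorithm is deterministic, and each agent uses one gradient and sends one point per round. As a consequence, for $90\le\zeta\le1/\gamma$, estimating the Fréchet mean of the agents' points to a small fixed fraction of the domain diameter takes $\Theta(\sqrt{\zeta/\gamma})$ communication rounds in the worst case.

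## I. Introduction

In decentralized online Riemannian optimization, $n$ agents repeatedly choose points on a manifold. Each agent is charged the average of all local losses, although it observes only its own loss and talks only to its neighbors. Cai, Sahinoglu and Shahrampour [1] proved the first logarithmic regret bound for this problem, assuming strongly geodesically convex (strongly g-convex) losses. Their coefficient of $\log T$ is a geometric factor times $1/\gamma$, where $\gamma$ is the spectral gap. They ask whether accelerated gossip, which replaces $1/\gamma$ by roughly $1/\sqrt\gamma$ in Euclidean space [7], can improve it.

On Hadamard manifolds, Hu, Qiu and Xu [5] recently obtained $\mathcal O(\gamma^{-1/2}\log n\log T)$ by exchanging entire loss functions. This removes curvature from the bound but introduces the network size. It also uses much richer feedback and messages than [1]. The lower bound to which it is compared is Euclidean, so the joint effect of curvature and connectivity remains undetermined.

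> *For a given curvature bound and spectral gap, what is the smallest regret that can be guaranteed, and do gradients and point-valued messages suffice to attain it?*

We answer both parts on Hadamard manifolds when $\zeta\le1/\gamma$. There are three obstacles.

First, a lower bound that allows unrestricted messages can use only the fact that distant data have not yet arrived. In Euclidean space, the data within distance $\mathcal O(\gamma^{-1/2})$ already let a typical agent estimate the mean. The geometry must hide the mean from a much larger neighborhood.

Second, momentum extrapolates along geodesics, and negative curvature amplifies the resulting error. Stronger damping controls this error, but keeping it throughout gives only $\sqrt{\zeta/\gamma}\log T$.

Third, one would like to relax the damping as the agents gather in a small, nearly flat region. The spectral gap controls their spread only in mean square, so a few agents may stay far away.

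*Contributions:*

- **A lower bound coupling curvature and connectivity.** For $90\le\zeta\le1/\gamma$, we construct time-independent squared-distance losses that force regret $\Omega(\frac{L^2}{\mu}\min\{T,\sqrt{\zeta/\gamma}\})$ (Theorem III.3). The dimension and the number of agents are at least exponential in $\zeta$.
- **Acceleration with gradients and points.** On every Hadamard manifold with curvature bounded below, a momentum method with decreasing damping has regret $\mathcal O(\frac{L^2}{\mu}[\zeta+\sqrt{\zeta/\gamma}+\gamma^{-1/2}\log(1+T\sqrt\gamma)])$ (Theorem IV.3). The bound involves neither $n$ nor the dimension.
- **The minimax rate.** Together with a flat lower bound for the agent-averaged regret, these results determine the worst-case rate for every $T$ when $\zeta\le1/\gamma$ (Theorem IV.4).

**Table I.** Regret on Hadamard manifolds, in units of $L^2/\mu$, for the average of the local losses. The bound marked † holds for each agent, and the others are averaged over agents. Our rows are displayed for $\zeta\le1/\gamma\le T$.

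| Reference | Objective | Feedback | Message | Regret |
|---|---|---|---|---|
| Cai et al. [1] | strongly g-convex | gradient | point | $\mathcal O(\mathrm{poly}(\zeta)\,\gamma^{-1}\log T)$ |
| Cai et al. [4] | strongly horospherically convex | subgradient | point | $\mathcal O(\gamma^{-1}\log T)$ |
| Hu et al. [5]† | strongly g-convex | function | function | $\mathcal O(\gamma^{-1/2}\log n\log T)$ |
| **This work** | strongly g-convex | gradient | point | $\mathcal O(\gamma^{-1/2}(\sqrt\zeta+\log T))$ |
| **This work** | strongly g-convex | function | unrestricted | $\Omega(\gamma^{-1/2}(\sqrt\zeta+\log T))$ |

### A. Related Work

*(i) Decentralized optimization in Euclidean spaces.* Momentum accelerates linear averaging [8], and the finite speed of information gives network lower bounds [9]. Wan et al. [7] prove nearly matching online bounds for strongly convex losses. Their lower bound concerns the worst agent and does not imply one for the averaged regret of [1]. We therefore prove the flat bound that we need, using the classical device of revealing one coordinate at a time [23].

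*(ii) Acceleration on manifolds.* Negative curvature is known to increase the number of oracle queries needed by a single optimizer [10]–[12]. Those arguments restrict access to the objective, whereas our agents know their losses completely. Alimisis et al. [13] identified damping proportional to the square root of the geometric factor in continuous time, and accelerated proximal methods are developed in [14]. Our analysis pairs an energy inequality with a distance recursion, as is done for Euclidean inertial methods [15], [16]. Doubling epochs with averaged restarts come from Hazan and Kale [17].

*(iii) Decentralized Riemannian optimization.* The online problem was studied for g-convex losses in [2], [3], and logarithmic regret was obtained in [1], [4], [5]. Fréchet-mean consensus is analyzed in [3], [6]. Its guaranteed contraction time is of order $1/\gamma$, with geometric factors in the general case. Among these works only [5] is accelerated, and it is the closest to our upper bound.

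## II. Preliminary

### A. Background on Hadamard Manifolds

A Hadamard manifold $\mathcal M$ is complete and simply connected, with nonpositive sectional curvature. Its maps $\mathrm{Exp}_x$ and $\mathrm{Log}_x$ are globally defined. A differentiable $f$ is $\mu$-strongly g-convex on a g-convex set if, for all $x,y$ in the set,

$$
f(y)\ge f(x)+\langle\operatorname{grad}f(x),\mathrm{Log}_x y\rangle+\tfrac\mu2d^2(x,y).
$$

We use the following standard facts [19]–[21].

**(H1)** Each $\mathrm{Log}_x$ is 1-Lipschitz, as is the projection $\mathcal P_{\mathcal X}$ onto a closed g-convex set $\mathcal X$. The function $d^2$ is jointly g-convex. Distances between points on a geodesic triangle are at most the corresponding distances on its Euclidean comparison triangle.

**(H2)** Given probability weights $w_j$, the Fréchet mean $\bar z$ uniquely minimizes $\sum_jw_jd^2(\cdot,z_j)$. It lies in every closed g-convex set containing the $z_j$, satisfies $\sum_jw_j\mathrm{Log}_{\bar z}z_j=0$, and obeys Jensen's inequality for continuous g-convex functions. Moreover,

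$$
\sum_jw_jd^2(x,z_j)\ge\sum_jw_jd^2(\bar z,z_j)+d^2(x,\bar z),\qquad d(\bar z,\bar z')\le\sum_jw_jd(z_j,z_j'). \tag{1}
$$

**(H3)** Suppose the curvature is at least $-\kappa$, and let $r=d(\cdot,u)$. Away from $u$, the Hessian of $r$ vanishes in the radial direction and is at most $1/r+\sqrt\kappa$ on its orthogonal complement.

### B. Network Model and Regret

Agents $i$ and $j$ are neighbors when the entry $w_{ij}$ of the communication matrix $W$ is positive. In round $t$, agent $i$ chooses $x_{i,t}\in\mathcal X$, receives feedback on $f_{i,t}$, and exchanges one message with each neighbor. With $f_t=\frac1n\sum_if_{i,t}$, the regret of [1] is

$$
\mathrm{Reg}(T)=\frac1n\sum_{i=1}^n\sum_{t=1}^Tf_t(x_{i,t})-\min_{u\in\mathcal X}\sum_{t=1}^Tf_t(u).
$$

Our lower bounds allow full knowledge of $\mathcal M$, $\mathcal X$ and $W$, shared randomness, observation of the whole local loss, and unlimited messages and computation. They use only *locality*: $x_{i,t}$ can depend on $f_{j,t'}$ only if $t'<t$ and the graph distance from $i$ to $j$ is at most $t-t'$. Our algorithm observes only $g_{i,t}=\operatorname{grad}f_{i,t}(x_{i,t})$.

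For configurations $\mathbf x,\mathbf y\in\mathcal M^n$, with $\bar x$ the Fréchet mean of $\mathbf x$, define

$$
\mathsf d^2(\mathbf x,\mathbf y)=\frac1n\sum_id^2(x_i,y_i),\quad
V(\mathbf x)=\frac1n\sum_id^2(x_i,\bar x),\quad
E(\mathbf x)=\frac1{4n}\sum_{i,j}w_{ij}d^2(x_i,x_j).
$$

We call $E$ the *energy*. Norms and inner products of tangent configurations are also averaged over agents.

### C. Assumptions

Fix $\gamma\in(0,1]$ and $\zeta\ge1$.

**Assumption II.1.** $W$ is symmetric and doubly stochastic, and its second largest singular value satisfies $1-\sigma_2(W)\ge\gamma$.

**Assumption II.2.** $\mathcal X$ is a compact g-convex subset of a finite-dimensional Hadamard manifold with sectional curvature in $[-\kappa,0]$.

**Assumption II.3.** On $\mathcal X$, the losses are differentiable and $\mu$-strongly g-convex, with gradient norms at most $L$. In addition, $1+2\sqrt\kappa\,L/\mu\le\zeta$.

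Adding the strong convexity inequalities at two points shows that $D=\operatorname{diam}\mathcal X\le2L/\mu$. When $L/\mu$ is comparable to $D$, as it is for squared-distance losses, the smallest admissible $\zeta$ is comparable to the constant $C_1=\sqrt\kappa D\coth(\sqrt\kappa D)$ of [1].

The normalized minimax regret is

$$
\mathfrak R(T,\gamma,\zeta)=\sup_{\mathcal M,\mathcal X,W,\mu,L}\ \inf_{\text{algorithms}}\ \sup_{(f_{i,t})}\ \frac{\mu}{L^2}\,\mathbb E\,\mathrm{Reg}(T),
$$

where the suprema are subject to these assumptions and the losses are fixed in advance.

## III. Decentralized Online Riemannian Optimization: Lower Bounds

We build a data set whose Fréchet mean depends strongly on each of many random bits. For every agent, one of these bits is missing from a large neighborhood.

*(a) The manifold.* Let $q\ge3$, and let $\Sigma=\{\pm(2q)^{-1/2}\}^{2q}$, a set of $4^q$ unit vectors. Put $a_s=(1,-s)\in\mathbb R^{1+2q}$ for $s\in\Sigma$. Let $\mathcal M_q$ be $\mathbb R^{1+2q}\times\mathbb R^\Sigma$, with coordinates $(P,X)$ and metric

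$$
|dP|^2+\sum_{s\in\Sigma}e^{2\langle a_s,P\rangle}\,dX_s^2. \tag{2}
$$

This is a solvable Lie group of the kind studied in [18]. The common first coordinate gives $\langle a_s,a_{s'}\rangle\ge0$, which keeps the curvature nonpositive.

**Lemma III.1.** *$\mathcal M_q$ is a Hadamard manifold with sectional curvature in $[-2,0]$.*

*(b) The network and the data.* For $p\ge1$, place the agents on the torus $(\mathbb Z/4p\mathbb Z)^q$. Give each agent self-weight $1/2$, and give each of its $2q$ neighbors weight $1/(4q)$. The eigenvalues of $W$ are $\frac12+\frac1{2q}\sum_l\cos\frac{\pi j_l}{2p}\ge0$, so

$$
1-\sigma_2(W)=\frac{1-\cos(\pi/2p)}{2q}\ge\frac1{2qp^2}. \tag{3}
$$

Associate with agent $i=(i_1,\dots,i_q)$ the unit vector

$$
\phi_i=q^{-1/2}\Big(\cos\frac{\pi i_l}{2p},\ \sin\frac{\pi i_l}{2p}\Big)_{l=1}^q\in\mathbb R^{2q}.
$$

Draw independent uniform bits $\omega_s\in\{0,1\}$, and give agent $i$ the point

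$$
z_i=\big((0,4q\phi_i),\,X^i\big),\qquad
X^i_s=\begin{cases}0,&\langle s,\phi_i\rangle\ge\frac12,\\ e^q\omega_s,&\text{otherwise.}\end{cases} \tag{4}
$$

At $z_i$, the metric is exponentially small in the erased coordinates, so erasing them barely moves the point. At the mean, all of these coordinates have full weight.

**Lemma III.2 (Hidden mean).** *There is a closed ball $\mathcal X\subset\mathcal M_q$ of diameter $D=10q$ that contains all the $z_i$ for every $\omega$. Let $\bar z$ be their Fréchet mean. If $x_i$ is determined by independent randomness and the points $z_j$ within graph distance $pq/8$ of $i$, then*

$$
\mathbb E\,d(x_i,\bar z)\ge D/20.
$$

The geometric factor of this instance is of order $q$, and its gap is of order $1/(qp^2)$. The radius $pq/8$ is therefore of order $\sqrt{\zeta/\gamma}$.

**Theorem III.3.** *Let $90\le\zeta\le1/\gamma$. There are $\mathcal M,\mathcal X,W,\mu,L$ satisfying Assumptions II.1–II.3 with the following property. For every algorithm and every $T$, some admissible losses of the form $f_{i,t}=\frac12d^2(\cdot,z_i)$ give*

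$$
\mathbb E\,\mathrm{Reg}(T)\ge\frac{L^2}{800\mu}\min\Big\{T,\ \frac1{144}\sqrt{\zeta/\gamma}\Big\}.
$$

The logarithmic part of the rate already occurs without curvature.

**Theorem III.4.** *For all $T\ge1$, $\gamma\in(0,1]$ and $\zeta\ge1$,*

$$
\mathfrak R(T,\gamma,\zeta)\ge2^{-16}\,\frac{\log(1+T\sqrt\gamma)}{\sqrt\gamma}.
$$

*The hard instance is a Euclidean ball of dimension at most $T$.*

**Remark III.5.** In Theorem III.3, a single gradient reveals the whole local loss, and the losses never change. The regret is caused entirely by communication. The theorem is consistent with [5], because $\log n=q\log(4p)$ in this example.

## IV. Decentralized Online Riemannian Optimization: A Matching Algorithm

We keep the two-step form of [1]. The first step now includes momentum, and the second averages the midpoints of the edges:

$$
y_{i,t}=\mathcal P_{\mathcal X}\Big(\mathrm{Exp}_{x_{i,t}}\big(-(1-\theta)\,\mathrm{Log}_{x_{i,t}}x_{i,t-1}-\theta\eta\,g_{i,t}\big)\Big), \tag{I}
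$$

$$
x_{i,t+1}=\arg\min_x\sum_jw_{ij}\,d^2\big(x,\operatorname{mid}(y_{i,t},y_{j,t})\big). \tag{II}
$$

Here $\operatorname{mid}$ denotes the geodesic midpoint. Agent $i$ transmits only $y_{i,t}$, and all decisions are feasible by (H2). We write (II) as $\mathbf x_{t+1}=S(\mathbf y_t)$.

Put $\tau=\max\{\zeta,\sqrt{\zeta/\gamma}\}$. The algorithm runs in epochs $k=0,1,\dots$, where epoch $k$ has length $N_k$ and the following parameters:

$$
\begin{gathered}
N_k=2^k\lceil10^8\tau\rceil,\qquad \eta_k=\frac{32}{\mu N_k},\qquad \lambda_k=2^{-k/5},\\
\alpha_k=1+(\zeta-1)\lambda_k,\qquad \theta_k=\min\{1,\sqrt{\alpha_k\gamma}\}.
\end{gathered} \tag{5}
$$

Within an epoch we number the rounds from 1 and set $\mathbf x_0=\mathbf x_1$. The first epoch starts at a common point of $\mathcal X$. In each later epoch, every agent starts at the Fréchet mean of its own decisions in the preceding epoch. The horizon is not an input.

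*(a) Network error.* Step (II) acts on the energy like a proximal gradient step, with no curvature loss. This bounds the total squared motion of the agents for any damping $\theta$.

*(b) Online optimization error.* Momentum produces an error proportional to the Hessian of the potential used in the analysis. For the squared distance, this Hessian can be of order $\zeta$ at distant agents. We therefore also use a Huber potential. For a comparator $u\in\mathcal X$, a radius $\ell>0$ and $r=d(x,u)$, set

$$
\psi_\ell(x)=\begin{cases}r^2/2,&r\le\ell,\\ \ell r-\ell^2/2,&r>\ell,\end{cases}
\qquad \Psi_\ell(\mathbf x)=\frac1n\sum_i\psi_\ell(x_i).
$$

Let $\Pi_\ell$ be the projection onto the ball of radius $\ell$ about $u$, applied to each agent. Neither $\Psi_\ell$ nor $\Pi_\ell$ is used by the algorithm.

**Lemma IV.1 (Consensus step).** *Under Assumptions II.1 and II.2, for all $\mathbf x,\mathbf y\in\mathcal X^n$,*

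$$
V(\mathbf x)\le2E(\mathbf x)/\gamma, \tag{6}
$$

$$
E(S\mathbf y)+\mathsf d^2(S\mathbf y,\mathbf x)\le E(\mathbf x)+\mathsf d^2(\mathbf y,\mathbf x), \tag{7}
$$

$$
\Psi_\ell(S\mathbf y)\le\Psi_\ell(\mathbf y)-\tfrac12E(\Pi_\ell\mathbf y). \tag{8}
$$

For an epoch of length $N$, define

$$
\delta_t=\mathsf d^2(\mathbf x_t,\mathbf x_{t-1}),\qquad
h_t=\frac1n\sum_id^2(x_{i,t},u),\qquad
\mathcal L_\ell=\sum_{t=1}^N\langle\mathbf g_t,\operatorname{grad}\Psi_\ell(\mathbf x_t)\rangle.
$$

**Lemma IV.2 (One epoch).** *Let Assumptions II.1–II.3 hold with $\mu=L=1$. Run (I)–(II) for $N$ rounds with $\theta\in(0,1]$ and $\eta=32/N$, starting from $\mathbf x_0=\mathbf x_1\in\mathcal X^n$ with*

$$
E(\mathbf x_1)\le1024\,\theta/N. \tag{9}
$$

*Then $\sum_{t=1}^N\delta_t\le2048/N$, and for every $u\in\mathcal X$ and $\ell>0$,*

$$
\mathcal L_\ell+\frac{N}{128\,\theta}\sum_{t=1}^NE(\Pi_\ell\mathbf x_t)\le\frac{Nh_1}{64}+\frac{128(1+\sqrt\kappa\,\ell)}{\theta}. \tag{10}
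$$

We apply (10) twice in each epoch. With a large radius, it shows that either strong convexity already pays for the epoch or the network mean stays close to $u$ throughout it. In the second case, a small radius gives a better bound, and the distant agents contribute a summable error.

**Theorem IV.3.** *Under Assumptions II.1–II.3, the algorithm above satisfies, for every $T\ge1$ and an absolute constant $C$,*

$$
\mathrm{Reg}(T)\le C\,\frac{L^2}{\mu}\left(\zeta+\sqrt{\frac\zeta\gamma}+\frac{\log(1+T\sqrt\gamma)}{\sqrt\gamma}\right).
$$

Combining the bounds gives the main result.

**Theorem IV.4.** *For $1\le\zeta\le1/\gamma$ and every $T\ge1$, with absolute implied constants,*

$$
\mathfrak R(T,\gamma,\zeta)=\Theta\!\left(\min\left\{T,\ \frac{\sqrt\zeta+\log(1+T\sqrt\gamma)}{\sqrt\gamma}\right\}\right).
$$

**Corollary IV.5.** *Let $90\le\zeta\le1/\gamma$. Consider instances satisfying Assumptions II.1 and II.2 with $1+2\sqrt\kappa D\le\zeta$, in which agent $i$ holds $z_i\in\mathcal X$. In the worst case, $\Theta(\sqrt{\zeta/\gamma})$ communication rounds are necessary and sufficient to produce points $\hat x_i$ with $\frac1n\sum_i\mathbb E\,d(\hat x_i,\bar z)\le D/40$.*

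**Remark IV.6.** On Hadamard manifolds, the coefficient of $\log T$ in [1] can thus be reduced to $\mathcal O(L^2/(\mu\sqrt\gamma))$ in the same feedback and communication model. In the range of Theorem IV.4, the remaining curvature term is unavoidable. It exceeds the logarithmic term until $T$ is about $e^{\sqrt\zeta}/\sqrt\gamma$.

## V. Conclusion, Limitations, and Future Work

For $\zeta\le1/\gamma$, we determined the worst-case agent-averaged regret for strongly g-convex losses on Hadamard manifolds. Curvature multiplies the initial communication cost by $\sqrt\zeta$ and leaves the order of the logarithmic term unchanged.

The results have several limitations. The curved example has dimension and network size at least exponential in $\zeta$, and the flat example has dimension growing with $T$. Smaller regret may therefore be possible on a particular manifold or network. The algorithm uses exact local Fréchet means, and its constants are large and have not been optimized. For $\zeta>1/\gamma$, Theorem IV.3 still holds, but we do not prove that it is tight. Finally, our upper bound does not cover positive curvature or two-point bandit feedback, both of which are treated in [1].

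## VI. Appendix

### A. Proof of Lemma III.1

The underlying space is simply connected. The projection $(P,X)\mapsto P$ is 1-Lipschitz, and (2) is uniformly equivalent to the Euclidean metric wherever $P$ is bounded. Hence the metric is complete.

Use the orthonormal frame formed by the coordinate fields of $P$ and the fields $e_s=e^{-\langle a_s,P\rangle}\partial_{X_s}$. For a constant field $Y$ in the $P$ directions, $[Y,e_s]=-\langle a_s,Y\rangle e_s$. All other brackets vanish.

By Koszul's formula, $\nabla_Y$ annihilates the frame, and $\nabla_{e_s}$ acts on it by the skew matrix $A_s=e_sa_s^\top-a_se_s^\top$. The curvature tensor is therefore

$$
R(Y,Y')=0,\qquad R(Y,e_s)=\langle a_s,Y\rangle A_s,
$$

$$
R(e_s,e_{s'})=[A_s,A_{s'}]=-\langle a_s,a_{s'}\rangle(e_se_{s'}^\top-e_{s'}e_s^\top).
$$

For orthonormal vectors $U=U_0+\sum_sU_se_s$ and $Z=Z_0+\sum_sZ_se_s$, this gives

$$
\langle R(U,Z)Z,U\rangle=-\sum_s\langle a_s,U_sZ_0-Z_sU_0\rangle^2-\sum_{\{s,s'\}}\langle a_s,a_{s'}\rangle(U_sZ_{s'}-U_{s'}Z_s)^2 .
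$$

We have $|a_s|^2=2$ and $0\le\langle a_s,a_{s'}\rangle\le2$. Also,

$$
\sum_s|U_sZ_0-Z_sU_0|^2+\sum_{\{s,s'\}}(U_sZ_{s'}-U_{s'}Z_s)^2\le|U\wedge Z|^2=1.
$$

The sectional curvature thus lies in $[-2,0]$. $\square$

### B. Proof of Lemma III.2

Put $\varepsilon_q=(2/e)^q<1/2$. Fix $P$, and change by at most $e^q$ any set of coordinates $X_s$ for which $\langle a_s,P\rangle\le-2q$. The straight coordinate path has length at most

$$
\big(4^q\,e^{-4q}\,e^{2q}\big)^{1/2}=\varepsilon_q. \tag{11}
$$

*Step 1: The domain.* Let $o=((-2q,0),0)$. To reach $z_i$ from $o$, first change $X$ at cost at most $\varepsilon_q$, and then change $P$ at cost $\sqrt{20}\,q$. Thus $d(o,z_i)\le5q$. Let $\mathcal X$ be the closed ball of radius $5q$ about $o$.

*Step 2: Locating the mean.* Consider the points without erasure, $z_i^*=((0,4q\phi_i),e^q\omega)$. An erased coordinate satisfies $\langle a_s,(0,4q\phi_i)\rangle\le-2q$. Hence $d(z_i,z_i^*)\le\varepsilon_q$ by (11).

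The $z_i^*$ lie in the slice $\{X=e^q\omega\}$. This slice is an isometrically embedded Euclidean space, because the projection to $P$ is 1-Lipschitz. Since $\sum_i\phi_i=0$, their Fréchet mean is $c_\omega=(0,e^q\omega)$. By (1), $d(\bar z,c_\omega)\le\varepsilon_q$.

*Step 3: One bit moves the mean.* Let $\omega$ and $\omega'$ differ only at $s$. Map $\mathcal M_q$ to the hyperbolic upper half-plane by

$$
(P,X)\mapsto\big(\sqrt2X_s,\ e^{-\langle a_s,P\rangle}\big).
$$

The hyperbolic metric pulls back to $2e^{2\langle a_s,P\rangle}dX_s^2+\langle a_s,dP\rangle^2$, so this map is $\sqrt2$-Lipschitz. The images of $c_\omega$ and $c_{\omega'}$ are $(0,1)$ and $(\sqrt2e^q,1)$, whose distance is $2\operatorname{arsinh}(e^q/\sqrt2)\ge2q$. Since $q\ge3$,

$$
d(\bar z(\omega),\bar z(\omega'))\ge\sqrt2\,q-2\varepsilon_q\ge q. \tag{12}
$$

*Step 4: Every agent misses a bit.* Fix $i$, and choose $s\in\Sigma$ with the coordinate signs of $\phi_i$, breaking ties arbitrarily. Since $|\cos|+|\sin|\ge1$, we have $\langle s,\phi_i\rangle\ge1/\sqrt2$.

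Crossing an edge changes one planar block of $\phi$ by at most $\pi/(2p\sqrt q)$. The corresponding block of $s$ has norm $1/\sqrt q$. Every $j$ within distance $pq/8$ of $i$ therefore satisfies

$$
\langle s,\phi_j\rangle\ge\frac1{\sqrt2}-\frac\pi{16}>\frac12.
$$

By (4), none of these $z_j$ depends on $\omega_s$, so neither does $x_i$. Condition on the other bits and on the independent randomness. The triangle inequality and (12) give $\mathbb E\,d(x_i,\bar z)\ge q/2=D/20$. $\square$

### C. Proof of Theorem III.3

Take $q=\lfloor\zeta/30\rfloor\ge3$ and $p=\lfloor(2q\gamma)^{-1/2}\rfloor\ge1$. By (3), the gap is at least $\gamma$. The losses $\frac12d^2(\cdot,z_i)$ have $\mu=1$ and $L=10q$ on $\mathcal X$, and

$$
1+2\sqrt2\,L\le30q\le\zeta .
$$

So the assumptions hold. Moreover $q\ge\zeta/40$, which gives

$$
\frac{pq}8\ge\frac1{16}\sqrt{\frac q{2\gamma}}\ge\frac1{144}\sqrt{\frac\zeta\gamma}.
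$$

The best comparator is $\bar z$. By (1), agent $i$ incurs regret at least $\frac12d^2(x_{i,t},\bar z)\ge0$ in every round. For $t\le1+pq/8$, locality and Lemma III.2 make its expectation at least $\frac12(D/20)^2=L^2/800$. Sum over rounds and average over agents. The resulting bound holds on average over $\omega$, and hence for some $\omega$. $\square$

### D. Proof of Theorem III.4

*Step 1: The network.* If $\gamma>1/8$, take $p=1$ and four agents with $w_{ij}=1/4$. Otherwise take $p=\lfloor(2\gamma)^{-1/2}\rfloor$ and the lazy cycle on $4p$ agents, whose gap is given by (3) with $q=1$.

In both cases the gap is at least $\gamma$, and $p\ge(8\gamma)^{-1/2}$. There are sets $A$ and $F$, each containing a quarter of the agents, at graph distance at least $p$ from each other.

*Step 2: The losses.* Use $B=\lfloor T/m\rfloor$ blocks of length $m=\min\{p,T\}$. Let $\mathcal X\subset\mathbb R^B$ be the ball of radius $1/4$ about the origin. Define $u\in\mathcal X$ by $u_b=\pm a_b$, where $a_b=1/(64b)$ and the signs are independent and uniform. Let $u_{<b}$ be $u$ with coordinates $b,\dots,B$ set to zero. In block $b$, put

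$$
f_{i,t}(x)=\tfrac12|x-u_{<b}|^2+\tfrac12\,\mathbf 1_{\{i\in A\}}\sqrt{(x_b-u_b)^2+(3a_b/4)^2}.
$$

In any remaining rounds use $\frac12|x-u|^2$, which contributes nonnegative regret against $u$. All these losses satisfy Assumption II.3 with $\mu=L=1$ and $\kappa=0$.

*Step 3: The regret.* The quadratic terms are nonnegative for the agents, and they cost $u$ a total of $\frac m2\sum_bba_b^2$.

The square root is minimized at $u$, where it equals $3a_b/4$. During block $b$, the decisions of agents in $F$ are independent of the sign of $u_b$. By convexity and symmetry, the expected square root at these decisions is at least $5a_b/4$. The difference $a_b/2$ enters the regret with weight $\frac12\cdot\frac14\cdot\frac14$. Thus

$$
\mathbb E\,\mathrm{Reg}(T)\ge m\sum_{b=1}^B\Big(\frac{a_b}{64}-\frac{ba_b^2}2\Big)=2^{-13}m\sum_{b=1}^B\frac1b\ge2^{-14}\,p\log(1+T/p).
$$

The last expression increases with $p$, and $p\ge(8\gamma)^{-1/2}$ gives the claim. $\square$

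### E. Proof of Lemma IV.1

*Step 1: Inequality (6).* This is the usual tangent-space proof of the Poincaré inequality (cf. [22]). The vectors $v_i=\mathrm{Log}_{\bar x}x_i$ sum to zero. By the spectral gap and (H1),

$$
\gamma V(\mathbf x)=\frac\gamma n\sum_i|v_i|^2\le\frac1{2n}\sum_{i,j}w_{ij}|v_i-v_j|^2\le2E(\mathbf x).
$$

*Step 2: Inequality (7).* Let $m_{ij}=\operatorname{mid}(y_i,y_j)$, and define

$$
Q(\mathbf x)=\frac1n\sum_{i,j}w_{ij}d^2(x_i,m_{ij})=\frac1{4n}\sum_{i,j}w_{ij}\big(2d^2(x_i,m_{ij})+2d^2(x_j,m_{ij})\big).
$$

The triangle inequality gives $E\le Q$.

For a bound in the other direction, let $a,b,a',b'$ be the logarithms of $x_i,x_j,y_i,y_j$ at $m_{ij}$. Then $a'+b'=0$, so (H1) gives

$$
\begin{aligned}
2|a|^2+2|b|^2&=|a-b|^2+|(a-a')+(b-b')|^2\\
&\le d^2(x_i,x_j)+2d^2(x_i,y_i)+2d^2(x_j,y_j).
\end{aligned}
$$

Summing yields $Q(\mathbf x)\le E(\mathbf x)+\mathsf d^2(\mathbf x,\mathbf y)$. Applying (1) to each agent gives $Q(S\mathbf y)+\mathsf d^2(S\mathbf y,\mathbf x)\le Q(\mathbf x)$. These three inequalities prove (7).

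*Step 3: Inequality (8).* The Euclidean Huber function $\psi$ is convex and 1-smooth, and its gradient is the projection onto the ball of radius $\ell$. Every convex 1-smooth function satisfies

$$
\psi(a)\ge\psi(c)+\langle\nabla\psi(c),a-c\rangle+\tfrac12|\nabla\psi(a)-\nabla\psi(c)|^2.
$$

Apply this to $a$ and to $b$ with $c=(a+b)/2$, and average:

$$
\psi(c)\le\tfrac12\psi(a)+\tfrac12\psi(b)-\tfrac18|\nabla\psi(a)-\nabla\psi(b)|^2.
$$

Let $(0,a,b)$ be a comparison triangle for $(u,y_i,y_j)$. By (H1), $d(u,m_{ij})\le|c|$ and $d(\Pi_\ell y_i,\Pi_\ell y_j)\le|\nabla\psi(a)-\nabla\psi(b)|$. Therefore

$$
\psi_\ell(m_{ij})\le\tfrac12\psi_\ell(y_i)+\tfrac12\psi_\ell(y_j)-\tfrac18d^2(\Pi_\ell y_i,\Pi_\ell y_j).
$$

Jensen's inequality gives $\Psi_\ell(S\mathbf y)\le\frac1n\sum_{i,j}w_{ij}\psi_\ell(m_{ij})$, and (8) follows. $\square$

### F. Proof of Lemma IV.2

Put $\beta=1-\theta$ and $\mathbf v_t=-\beta\,\mathrm{Log}_{\mathbf x_t}\mathbf x_{t-1}-\theta\eta\,\mathbf g_t$. By (H1) and the convexity of the squared norm,

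$$
\mathsf d^2(\mathbf y_t,\mathbf x_t)\le\|\mathbf v_t\|^2\le\beta\delta_t+\theta\eta^2. \tag{13}
$$

*Step 1: Total motion.* Inequalities (7) and (13) give

$$
E(\mathbf x_{t+1})+\delta_{t+1}\le E(\mathbf x_t)+\beta\delta_t+\theta\eta^2 .
$$

We have $\delta_1=0$, and (9) states that $E(\mathbf x_1)\le N\theta\eta^2$. Summing over $t$ and dividing by $\theta$,

$$
\frac{\delta_{N+1}}\theta+\sum_{t=1}^N\delta_t\le2N\eta^2=\frac{2048}N. \tag{14}
$$

*Step 2: The potential recursion.* Put $a=1+\sqrt\kappa\,\ell$ and $\Psi_t=\Psi_\ell(\mathbf x_t)$. Along any unit-speed geodesic of $\mathcal M$, the function $\psi_\ell$ is $C^1$ and piecewise $C^2$. By (H3), its second derivative is at most $a$. Projection onto $\mathcal X$ does not increase the distance to $u$. With $\mathbf G_t=\operatorname{grad}\Psi_\ell(\mathbf x_t)$, it follows that

$$
\Psi_\ell(\mathbf y_t)\le\Psi_t+\langle\mathbf G_t,\mathbf v_t\rangle+\tfrac a2\|\mathbf v_t\|^2,
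$$

$$
-\langle\mathbf G_t,\mathrm{Log}_{\mathbf x_t}\mathbf x_{t-1}\rangle\le\Psi_t-\Psi_{t-1}+\tfrac a2\delta_t.
$$

By the triangle and Minkowski inequalities, $\sqrt E$ is 1-Lipschitz for $\mathsf d$. The map $\Pi_\ell$ is also 1-Lipschitz, so

$$
E(\Pi_\ell\mathbf x_t)\le2E(\Pi_\ell\mathbf y_t)+2\|\mathbf v_t\|^2.
$$

Combine these three inequalities with (8). Using $a\ge1$ and $\|\mathbf v_t\|^2\le\delta_t+\eta^2$, we obtain

$$
\theta\eta\langle\mathbf g_t,\mathbf G_t\rangle+\tfrac14E(\Pi_\ell\mathbf x_t)
\le(\Psi_t-\beta\Psi_{t-1})-(\Psi_{t+1}-\beta\Psi_t)+\tfrac{3a}2\delta_t+a\eta^2. \tag{15}
$$

*Step 3: Summation.* The function $\sqrt{2\psi_\ell}$ is 1-Lipschitz, so $\sqrt{2\Psi_N}\le\sqrt{2\Psi_{N+1}}+\sqrt{\delta_{N+1}}$. The elementary bound $\beta(b+c)^2\le b^2+c^2/\theta$ then gives

$$
\beta\Psi_N-\Psi_{N+1}\le\frac{\delta_{N+1}}{2\theta}.
$$

Sum (15), and use this bound, (14) and $\Psi_0=\Psi_1\le h_1/2$:

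$$
\theta\eta\,\mathcal L_\ell+\frac14\sum_{t=1}^NE(\Pi_\ell\mathbf x_t)\le\frac{\theta h_1}2+4aN\eta^2.
$$

Dividing by $\theta\eta=32\theta/N$ proves (10). $\square$

### G. Proof of Theorem IV.3

Rescale distances by $\mu/L$ and losses by $\mu/L^2$. In the new units, $\mu=L=1$, $\operatorname{diam}\mathcal X\le2$ and $1+2\sqrt\kappa\le\zeta$.

Let $u$ be the best comparator for the first $T$ rounds. Complete the last epoch by giving every agent the loss $\frac1T\sum_{t\le T}f_t$. This loss is admissible and is minimized at $u$, so the added rounds can only increase the regret against $u$.

Fix an epoch and omit its index. From (5), we have $\theta^2\le\alpha\gamma\le\zeta\gamma$ and $\alpha\ge\zeta\lambda$. Hence $\zeta/\theta\le\tau\lambda^{-1/2}$. Since $N\ge10^8\tau\lambda^{-5}$,

$$
\varepsilon:=\frac{\zeta}{\theta N}\le10^{-8}\lambda^4. \tag{16}
$$

Write $E_t=E(\mathbf x_t)$ and $H=\sum_{t=1}^Nh_t$. Note that $\Pi_2$ is the identity on $\mathcal X$ and that $\psi_2=\frac12d^2(\cdot,u)$ there.

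*Step 1: Every epoch satisfies (9).* The first epoch starts with zero energy. Suppose (9) holds in the current epoch. Use (10) with $\ell=2$, together with $\mathcal L_2\ge-2N$ and $h_1\le4$:

$$
\frac N{128\,\theta}\sum_tE_t\le2N+\frac N{16}+128\,\varepsilon N\le3N.
$$

The energy is g-convex on $\mathcal M^n$, and Fréchet means in this product are taken agent by agent. By Jensen's inequality, the next epoch starts with energy at most $\frac1N\sum_tE_t\le384\,\theta/N$.

Its parameters satisfy $N'=2N$ and $\theta'\ge2^{-1/10}\theta\ge\frac34\theta$. Its initial energy is therefore at most $1024\,\theta'/N'$, as required. Jensen's inequality also gives

$$
h_1'\le H/N. \tag{17}
$$

*Step 2: Regret decomposition.* Define the mean pairwise distance $M(\mathbf x)=n^{-2}\sum_{i,j}d(x_i,x_j)$. By (6), for every $c>0$,

$$
M(\mathbf x)\le2\sqrt{V(\mathbf x)}\le cE(\mathbf x)+\frac2{c\gamma}. \tag{18}
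$$

Let $\mathcal R$ be the regret of the epoch against $u$. Split $f_{j,t}(x_{i,t})-f_{j,t}(u)$ at $x_{j,t}$. Use Lipschitz continuity for the first part and strong convexity for the second:

$$
\mathcal R\le\sum_tM(\mathbf x_t)+\mathcal L_2-\frac H2. \tag{19}
$$

We will bound the *excess*

$$
\Delta=\mathcal R+\frac H4-\frac{Nh_1}{64}.
$$

*Step 3: Positive excess forces localization.* Insert (10) with $\ell=2$ and (18) with $c=N/(256\,\theta)$ into (19). This gives

$$
\Delta+\frac H4+\frac N{256\,\theta}\sum_tE_t\le\frac{128\,\zeta}\theta+\frac{512\,\theta}\gamma\le\frac{640\,\zeta}\theta.
$$

Suppose $\Delta>0$. Then

$$
\frac HN\le2560\,\varepsilon,\qquad \sum_tE_t\le\frac{163840\,\zeta}N. \tag{20}
$$

The triangle inequality gives $|h_t-h_{t-1}|\le(\sqrt{h_t}+\sqrt{h_{t-1}})\sqrt{\delta_t}$, and $\min_th_t\le H/N$. By Cauchy–Schwarz, (14), (16) and (20),

$$
\max_{t\le N}h_t\le\frac HN+2\Big(H\sum_{t\le N}\delta_t\Big)^{1/2}\le2560\,\varepsilon+4580\sqrt\varepsilon\le\lambda^2.
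$$

By (1), $d(\bar x_t,u)\le\lambda$ throughout the epoch.

*Step 4: The smaller radius.* Continue to suppose $\Delta>0$. Take $\ell=2\lambda$, so that $1+\sqrt\kappa\,\ell\le\alpha$. The average distance of the agents beyond this radius is

$$
o_t=\frac1n\sum_i\big(d(x_{i,t},u)-\ell\big)_+ .
$$

Step 3, the inequality $(r-\lambda)_+\le r^2/(4\lambda)$ and (6) give

$$
o_t\le\frac1n\sum_i\big(d(x_{i,t},\bar x_t)-\lambda\big)_+\le\frac{V(\mathbf x_t)}{4\lambda}\le\frac{E_t}{2\lambda\gamma}.
$$

By (20) and $\zeta/\gamma\le\tau^2$,

$$
3\sum_to_t\le\frac{245760\,\tau^2}{\lambda N}\le\tau\lambda^4. \tag{21}
$$

For $x\in\mathcal X$, both $\|\operatorname{grad}\psi_2(x)-\operatorname{grad}\psi_\ell(x)\|$ and $d(x,\Pi_\ell x)$ equal $(d(x,u)-\ell)_+$. Consequently,

$$
\mathcal L_2\le\mathcal L_\ell+\sum_to_t,\qquad M(\mathbf x_t)\le M(\Pi_\ell\mathbf x_t)+2o_t.
$$

Substitute these bounds into (19). Apply (18) to $\Pi_\ell\mathbf x_t$ with $c=N/(128\,\theta)$, and then use (10) and (21):

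$$
\Delta\le\frac{128\,\alpha}\theta+\frac{256\,\theta}\gamma+\tau\lambda^4\le\frac{384\,\alpha}\theta+\tau\lambda^4.
$$

Since $\alpha\le1+\zeta\lambda$, we have $\alpha/\theta=\max\{\alpha,\sqrt{\alpha/\gamma}\}\le\gamma^{-1/2}+\tau\sqrt\lambda$. Thus epoch $k$ satisfies

$$
\Delta_k\le384\,\gamma^{-1/2}+385\,\tau\,2^{-k/10}. \tag{22}
$$

This bound is also true when $\Delta_k\le0$.

*Step 5: Summing over epochs.* By (17), $N'h_1'/64\le H/32\le H/4$. The initial term of each later epoch is therefore canceled by the preceding epoch, and the initial term of the first epoch is at most $N_0/16$.

There are at most $1+\log_2(1+T/N_0)$ epochs. Summing (22),

$$
\mathrm{Reg}(T)\le\frac{N_0}{16}+\frac{385\,\tau}{1-2^{-1/10}}+\frac{384}{\sqrt\gamma}\Big(1+\log_2\big(1+T/N_0\big)\Big).
$$

We have $N_0=\mathcal O(\tau)$ and $N_0\ge\tau\ge\gamma^{-1/2}$. Restoring the factor $L^2/\mu$ proves the theorem. $\square$

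### H. Proofs of Theorem IV.4 and Corollary IV.5

*Theorem IV.4.* If $\zeta\le1/\gamma$, then $\zeta\le\sqrt{\zeta/\gamma}$. The upper bound follows from Theorem IV.3 and the trivial bound $\mathrm{Reg}(T)\le LDT\le2L^2T/\mu$.

Theorem III.4 gives the logarithmic lower bound. The bound $\mathfrak R=\Omega(\min\{T,\sqrt{\zeta/\gamma}\})$ follows from Theorem III.3 when $\zeta\ge90$, and from Theorem III.4 when $\zeta<90$. The larger of two lower bounds is at least their average, which gives the stated rate. $\square$

*Corollary IV.5.* Necessity follows from Lemma III.2 with the parameters of Appendix C.

For sufficiency, run the algorithm on $f_{i,t}=\frac12d^2(\cdot,z_i)$, with $\mu=1$ and $L=D$. Let $\hat x_i$ be the Fréchet mean of the first $T$ decisions of agent $i$. By Jensen's inequality and (1),

$$
\frac1n\sum_id^2(\hat x_i,\bar z)\le\frac{2\,\mathrm{Reg}(T)}T.
$$

For $T=\lceil K\sqrt{\zeta/\gamma}\rceil$ with $K\ge2$, Theorem IV.3 bounds the right side by $\mathcal O(D^2\log K/K)$. A sufficiently large absolute constant $K$ makes it at most $(D/40)^2$. $\square$
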